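# Influence Function and Gaussian Explosion Bias of the Minimum Covariance Determinant Scatter Matrix Estimator

Claude

*Autonomous unpublished manuscript*

The influence function of the minimum covariance determinant (MCD) scatter functional describes the effect of an infinitesimal point mass. We treat arbitrary contaminations of positive size ε, in dimension $p\ge2$. At strictly unimodal elliptical distributions we obtain the influence function at every point, including the trimming boundary, give an error bound valid for all contaminating distributions, and show that the functional is not Fréchet differentiable. At the normal distribution we bound the largest eigenvalue over the whole contamination neighborhood, for every ε below the breakdown point. For the maximal breakdown MCD with $p\ge5$, the bound is the exact explosion maxbias curve for all $\varepsilon<1/2$. It is also exact for the 25% breakdown MCD if $p\ge10$ and $\varepsilon\le0.2$, and for both estimators in every dimension $p\ge 2$ if ε is small. In these cases it is attained by a symmetric pair of point masses, and not by any single point mass.

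*AMS subject classifications:* 62F35, 62G35, 62H12.

*Key words and phrases:* Fréchet differentiability; influence function; maxbias curve; minimum covariance determinant estimator.

## 1. INTRODUCTION

The minimum covariance determinant (MCD) estimator of Rousseeuw (1985) discards a fraction α of the data, chosen so that the covariance matrix of the remainder has the smallest determinant. Butler, Davies, and Jhun (1993) proved its consistency at unimodal elliptical distributions, and Croux and Haesbroeck (1999, Theorem 1) computed the influence function of its scatter part. Cator and Lopuhaä (2010, 2012) justified this computation, extended it to non-elliptical distributions, and proved asymptotic normality. They left undecided whether the influence function exists on the boundary of the trimming ellipsoid. Li and Jin (2026) recently described how a small point mass near this boundary enters the MCD solution.

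Croux and Haesbroeck (1999) raised two further problems: whether the functional is Fréchet differentiable, and what its maxbias curve is. This curve gives the largest effect of a given amount of arbitrary contamination. For the MCD it is known in dimension one (Croux and Haesbroeck, 2001, 2002), and Adrover and Yohai (2002) found that the bias of MCD location grows with the dimension. For multivariate scatter with known location, maximum biases have been derived for M-estimators (Adrover, 1998) and for the deepest scatter matrix (Adrover and Ruiz, 2025); see also Yohai and Maronna (1990). We know of no exact curve for the multivariate MCD scatter matrix.

This paper strengthens the theorem of Croux and Haesbroeck in two steps. First, their formula is extended to all points and all contaminating distributions, which answers the differentiability question in the negative. Second, at the normal model, we replace the first order approximation of the largest eigenvalue by a bound valid up to the breakdown point. Our main result is that this bound is the exact maxbias under explicit conditions. These cover the whole curve of the maximal breakdown MCD in every dimension $p\ge5$. Location is estimated jointly with scatter throughout.

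Section 2 defines the functional and treats the influence function. Section 3 gives the maxbias curve, and Section 4 concludes. Proofs are in the Appendix.

## 2. INFLUENCE FUNCTION

Let $p\ge2$, $0<\alpha<1$ and $\gamma=1-\alpha$. Given a distribution $G$ on $\mathbb R^p$, consider the measures $\phi\,dG$, with $0\le\phi\le1$, that have mass γ and finite second moments. Such a measure is an *MCD solution* if, after normalization, its covariance matrix has minimal determinant. We write $T(G)$ for its mean and $\Sigma(G)$ for $c_\alpha$ times its covariance matrix. Solutions need not be unique.

By affine equivariance we take a model distribution $F$ with density $g(\|x\|^2)$, where $g'<0$. Let $q$ be the γ-quantile of $\|X\|^2$ under $F$, and let σ be the density of $\|X\|^2$ at $q$. The factor $c_\alpha=\gamma/\int_{\|x\|^2\le q}x_1^2\,dF$ gives $\Sigma(F)=I$. For any distribution $H$ put
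$$F_{\varepsilon,H}=(1-\varepsilon)F+\varepsilon H .$$
With $\Delta_x$ the point mass at $x$, the influence function is $IF(x,\Sigma,F)=\lim_{\varepsilon\downarrow0}(\Sigma(F_{\varepsilon,\Delta_x})-I)/\varepsilon$.

We use the following results of Cator and Lopuhaä (2012, Theorems 3.1 and 3.2, Corollary 4.1). The uniqueness at $F$ needed for (ii) is due to Butler, Davies, and Jhun (1993).

**Proposition 1.** *(i) If every hyperplane has $G$-mass less than γ, then MCD solutions exist and have nonsingular Σ. For each of them, $G$-almost everywhere, $\phi=1$ in the interior and $\phi=0$ in the complement of*
$$\mathcal E=\{x:(x-T)^t\Sigma^{-1}(x-T)\le t\},$$
*where $t$ is the smallest number with $G(\mathcal E)\ge\gamma$.*

*(ii) If $G_n\to F$ in total variation, then $(T,\Sigma,t)\to(0,I,q)$ for any choice of solutions.*

Define the positive constants
$$d_1=\int_{\|x\|^2\le q}\{g(\|x\|^2)-g(q)\}\,dx=\gamma-\frac{2\sigma q}{p},$$
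$$d_2=\int_{\|x\|^2\le q}x_1^2\{g(\|x\|^2)-g(q)\}\,dx=\frac{\gamma}{c_\alpha}-\frac{2\sigma q^2}{p(p+2)},$$
and $b=\sigma\{2q/d_1+(p-1)q^2/(pd_2)\}$. Put
$$\psi(x)=\frac1{d_2}\Big(xx^t-\frac{\|x\|^2}{p}I\Big)+\frac{c_\alpha}{p\gamma}(\|x\|^2-q)I .$$

**Theorem 1.** *For $F$ as above, the following hold for any choice of MCD solutions.*

*(i) The influence function exists at every $x$, and*
$$IF(x,\Sigma,F)=\Big(\frac{c_\alpha q}{p}-1\Big)I+w(x)\psi(x),\qquad w(x)=\begin{cases}1,&\|x\|^2<q,\\ \gamma/\max(\gamma,1-b),&\|x\|^2=q,\\0,&\|x\|^2>q.\end{cases}\tag{2.1}$$

*(ii) There are a constant $C$ and a function $\omega(\varepsilon)\to0$, depending only on $F$ and α, such that for all small ε and all $H$,*
$$\Big\|\frac{\Sigma(F_{\varepsilon,H})-I}{\varepsilon}-\int IF(x,\Sigma,F)\,dH(x)\Big\|\le\omega(\varepsilon)+C\,H\{x:|\,\|x\|^2-q|\le C\varepsilon\}.\tag{2.2}$$

*(iii) There are two-point distributions $H_\varepsilon$ for which the left side of (2.2) stays away from zero as $\varepsilon\downarrow0$. Hence Σ is not Fréchet differentiable at $F$ for any metric bounded by a multiple of the total variation distance.*

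*Remark 1.* For $\|x\|^2\ne q$, (2.1) is Theorem 1 of Croux and Haesbroeck (1999). On the sphere, their Remark 5 states the value $c_\alpha xx^t-I$. This differs from (2.1), because $w/d_2\ge\gamma/d_2>c_\alpha$. The constant $1-b$ also occurs in Li and Jin (2026), where its sign decides whether a point mass enters the solution gradually or all at once as γ increases.

*Remark 2.* Part (iii) does not affect the known asymptotic variances, which Cator and Lopuhaä (2010) established without Fréchet differentiability.

## 3. MAXBIAS CURVE

From now on the model is the standard normal distribution Φ, and $0<\varepsilon<\min(\alpha,1-\alpha)$. The *explosion maxbias* is
$$B(\varepsilon)=\sup\lambda_{\max}(\Sigma(\Phi_{\varepsilon,H})),$$
where the supremum is over all $H$ and all MCD solutions. By rotation invariance it is also the supremum of the diagonal element $\Sigma_{11}$.

Let $q(\beta)$ be the β-quantile of $\chi^2_p$ and let $M(\beta)=P(\chi^2_{p+2}\le q(\beta))$. Thus $M(\beta)$ is the integral of $x_1^2\,d\Phi$ over the central ball of mass β. For $\rho\ge1$ consider the spheroid
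$$S(\rho,\beta)=\{x:x_1^2/\rho+x_2^2+\dots+x_p^2\le t\},$$
with $t=t(\rho,\beta)$ chosen to give it Φ-mass β. Put $M_i(\rho,\beta)=\int_{S(\rho,\beta)}x_i^2\,d\Phi$ and
$$\delta=\frac{\varepsilon}{1-\varepsilon},\qquad\beta_+=\frac{\gamma}{1-\varepsilon},\qquad\beta_-=\frac{\gamma-\varepsilon}{1-\varepsilon}.$$

**Theorem 2.** *Let $p\ge2$ and $0<\varepsilon<\min(\alpha,1-\alpha)$. The equation*
$$\rho\,M_2(\rho,\beta_-)^p=M(\beta_+)^p\tag{3.1}$$
*has a unique root $\rho_\varepsilon>1$, and*
$$B(\varepsilon)\le\bar B(\varepsilon):=c_\alpha\frac{M(\beta_+)}{\beta_+}\,\rho_\varepsilon^{\,1-1/p}.\tag{3.2}$$
*If a solution at $\Phi_{\varepsilon,H}$ has largest eigenvalue $\bar B(\varepsilon)$, then $H$ is concentrated on a line through the origin, has mean zero, and has second moment*
$$r_\varepsilon^2=\{\rho_\varepsilon M_2(\rho_\varepsilon,\beta_-)-M_1(\rho_\varepsilon,\beta_-)\}/\delta>0 .$$
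*In particular, $H$ is not a point mass.*

To state when the bound is exact, put
$$a=\frac{(p-1)(p+2)}{p},\qquad h(\beta)=a-\frac{2\beta}{p(\beta-M(\beta))},\qquad\Gamma=\frac{(p-1)q}{pd_2}-\frac1{\sigma q}-\frac2{d_1}.$$
At the normal model, $d_1=P(\chi^2_{p+2}\le q)$ and $d_2=P(\chi^2_{p+4}\le q)$. Let $H_r=(\Delta_{re_1}+\Delta_{-re_1})/2$, with $e_1$ the first unit vector.

**Theorem 3.** *In the setting of Theorem 2, $B(\varepsilon)=\bar B(\varepsilon)$ in each of the following cases.*

*(a) $\alpha=1/2$, $p\ge5$, and $0<\varepsilon<1/2$.*

*(b) $p\ge3$ and $h(\beta_+)\ge2\beta_+/M(\beta_-)$. This holds if $\alpha=1/4$, $p\ge10$ and $\varepsilon\le0.2$. For any α and any $\varepsilon_1<\min(\alpha,1-\alpha)$, it holds for all $\varepsilon\le\varepsilon_1$ once $p$ is large enough.*

*(c) $\Gamma>0$ and ε is small enough, depending on $p$ and α. One has $\Gamma>0$ for $\alpha\in\{1/4,1/2\}$ and every $p\ge2$.*

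*In each case the value $\bar B(\varepsilon)$ is attained by a solution for $H=H_{r_\varepsilon}$. It is also the limit of $\lambda_{\max}(\Sigma(\Phi_{\varepsilon,H_r}))$ as $r\uparrow r_\varepsilon$, for any choice of solutions. The maxbias therefore does not depend on how ties are broken.*

*Remark 3.* Formula (5.9) below gives $\log\rho_\varepsilon=\varepsilon q/d_2+o(\varepsilon)$. Hence
$$\bar B'(0)=\frac{c_\alpha q}{p}-1+\frac{(p-1)q}{pd_2}=\sup_xIF(x,\Sigma_{11},\Phi),$$
so the influence function determines the tangent of (3.2) at zero. The tangent can be a poor guide. Since $M_2(\rho,\beta)\le M(\beta)$,
$$\bar B(\varepsilon)\ge c_\alpha\frac{M(\beta_+)}{\beta_+}\Big(\frac{M(\beta_+)}{M(\beta_-)}\Big)^{p-1}.$$
For $p=10$, $\alpha=0.5$ and $\varepsilon=0.2$, this gives $B(\varepsilon)>750$, while the tangent gives less than 10.

*Remark 4.* The proof bounds size and shape separately: $(\det\Sigma)^{1/p}\le c_\alpha M(\beta_+)/\beta_+$ and $\lambda_{\max}(\Sigma)/(\det\Sigma)^{1/p}\le\rho_\varepsilon^{1-1/p}$. In the cases of Theorem 3, one contamination attains both bounds.

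## 4. CONCLUSION

The influence function of the MCD scatter matrix exists everywhere. It describes small contaminations uniformly, except for mass within a distance of order ε of the trimming boundary, and such mass destroys Fréchet differentiability. At the normal model the largest eigenvalue is bounded through the single scalar equation (3.1). In the cases of Theorem 3 the bound is exact, and no single point mass attains it. Bias studies of the MCD should therefore include symmetric pairs of clusters.

Outside these cases we have proved only the upper bound. In particular, the full curve for $\alpha=1/2$ and $p=2,3,4$ remains open. The implosion bias and the location bias are not treated here.

## 5. APPENDIX

Write $k=p-1$. By Proposition 1, an MCD solution at $F_{\varepsilon,H}$, divided by $1-\varepsilon$, is a measure of mass $\beta_+=\gamma(1+\delta)$ of the form
$$\nu=F|_{\mathcal E}+\delta\kappa,\qquad H|_{\operatorname{int}\mathcal E}\le\kappa\le H|_{\mathcal E}.$$
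Let $m$ be its mean and $W=\int(x-m)(x-m)^t\,d\nu$, so that $\Sigma=c_\alpha W/\beta_+$.

*Proof of Theorem 1.* We linearize as in Cator and Lopuhaä (2010), keeping track of κ. Put $\vartheta=\|m\|+\|\Sigma-I\|+|t-q|+\delta$. By Proposition 1(ii), $\vartheta\to0$ as $\varepsilon\to0$, uniformly in $H$ and in the solution. All remainders below are uniform in this sense.

Write $\Sigma-I=\tau I+\Sigma_0$ with $\operatorname{tr}\Sigma_0=0$, and put
$$\xi(x)=t-q+2m^tx+x^t(\Sigma-I)x,\qquad\xi_0=t-q+q\tau .$$
For bounded $x$,
$$t-(x-m)^t\Sigma^{-1}(x-m)=q-\|x\|^2+\xi(x)+O(\vartheta^2).\tag{5.1}$$
For continuous φ, polar coordinates therefore give
$$\int_{\mathcal E}\varphi\,dF=\int_{\|x\|^2\le q}\varphi\,dF+\sigma\langle\varphi\xi\rangle+o(\vartheta),$$
where $\langle\cdot\rangle$ is the average over the sphere $\|x\|^2=q$. One has
$$\langle\xi\rangle=\xi_0,\qquad\langle x\xi\rangle=\frac{2q}{p}m,\qquad\langle xx^t\xi\rangle=\frac{q\xi_0}{p}I+\frac{2q^2}{p(p+2)}\Sigma_0 .$$
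The moments of ν of order 0, 1, 2 are $\beta_+$, $\beta_+m$ and $\beta_+(\Sigma/c_\alpha+mm^t)$. Thus, up to $o(\vartheta)$,
$$\sigma\xi_0=\delta(\gamma-\kappa(\mathbb R^p)),\qquad d_1m=\delta\int x\,d\kappa,$$
$$\frac{\gamma}{c_\alpha}(\tau+\delta)I+d_2\Sigma_0=\frac{\sigma q\xi_0}{p}I+\delta\int xx^t\,d\kappa .$$
Since κ lives on a fixed bounded set, these equations imply $\vartheta=O(\delta)$. Separating the trace from the traceless part gives
$$\Sigma-I=\varepsilon\Big\{\Big(\frac{c_\alpha q}p-1\Big)I+\int\psi\,d\kappa\Big\}+o(\varepsilon).\tag{5.2}$$
By (5.1), $d\kappa=w\,dH$ outside a shell $|\,\|x\|^2-q|\le C\varepsilon$. This proves (ii), and (i) off the sphere.

If $\kappa=v\Delta_x$ with $\|x\|^2=q+o(\varepsilon)$, the moment equations show that (5.1) equals
$$(\delta/\sigma)\{\gamma-v(1-b)\}+o(\delta).\tag{5.3}$$
Take $H=\Delta_x$ with $\|x\|^2=q$, and let $v_0$ be a limit point of $v$ as $\varepsilon\downarrow0$. If $\gamma-v_0(1-b)<0$, then $x\notin\mathcal E$ along the subsequence, so $v_0=0$, a contradiction. If $\gamma-v_0(1-b)>0$, then $x$ is interior, so $v_0=1$ and $1-b<\gamma$. Otherwise $v_0=\gamma/(1-b)$ and $1-b\ge\gamma$. Hence $v\to\gamma/\max(\gamma,1-b)$, which completes (i).

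For (iii), let $H_\varepsilon$ put mass $\gamma/2$ at a point $x_\varepsilon$ with $\|x_\varepsilon\|^2=q+\varepsilon^2$, and the rest at a fixed point outside the sphere. The latter point is discarded for small ε. Thus $\kappa=v\Delta_{x_\varepsilon}$ with $v\le\gamma/2$. Then (5.3) is positive, so $v=\gamma/2$, although $w(x_\varepsilon)=0$. By (5.2), the left side of (2.2) is $(\gamma/2)\|\psi(x_\varepsilon)\|+o(1)$, which stays away from zero since $p\ge2$. A Fréchet derivative would map $\Delta_x-F$ to $IF(x,\Sigma,F)$, and by linearity would force this quantity to tend to zero. ∎

In the rest of the Appendix, $X\sim\Phi$. We write $F_Y$ and $f_Y$ for the distribution function and density of a variable $Y$. Chi-squared variables appearing in a sum are independent of the other terms.

We need a differentiation rule. Let $Z=\sum\lambda_j(X_j-m_j)^2$, with $\lambda_j>0$, depend on a parameter $s$. For φ absolutely continuous on $[0,\infty)$ with bounded support,
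$$\frac{\partial}{\partial s}E\varphi(Z)=c\,E\varphi'(Z+V)\tag{5.4}$$
in the following two situations.

- (D1) $s=m_j^2$. Then $c=\lambda_j$ and $V=\lambda_j\chi^2_2$.
- (D2) $m=0$, and $\log\lambda_i$ increases while $\log\lambda_j$ decreases, both at unit speed. Then $c=\lambda_i-\lambda_j$ and $V=\lambda_i\chi^2_2+\lambda_j\chi^2_2$.

Indeed, $Ee^{-uZ}=\prod(1+2\lambda_ju)^{-1/2}\exp\{-\lambda_jm_j^2u/(1+2\lambda_ju)\}$ has derivative $-cu\,Ee^{-u(Z+V)}$ in both cases. Integrating in $s$ and inverting the Laplace transform gives $\partial P(Z>z)/\partial s=cf_{Z+V}(z)$. This density is bounded, so (5.4) follows.

**Lemma 1.** *For real $m\ne0$, the $u$-quantile of $(X_1-m)^2$ minus that of $X_1^2$ is strictly increasing in $u$.*

*Proof.* Call these quantiles $r^2$ and $r_0^2$, so that $r>r_0$. Let $n$ be the standard normal density. The two tails outside $[m-r,m+r]$ have total mass $1-u$. As a function of the tail probability, $n$ is concave, so $n(m+r)+n(m-r)\le2n(r_0)$. Hence the density $\{n(m+r)+n(m-r)\}/(2r)$ of $(X_1-m)^2$ at its quantile is smaller than the corresponding density $n(r_0)/r_0$ of $X_1^2$. ∎

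The next lemma reduces arbitrary ellipsoids to central spheroids.

**Lemma 2.** *Let $Y=(X_1-m_1)^2/\rho$ and $Z=\sum_{j\ge2}\lambda_j(X_j-m_j)^2$, where $\prod_{j\ge2}\lambda_j=1$ and all $\lambda_j\ge1/\rho$. If $P(Y+Z\le t)=\beta\in(0,1)$, then*
$$J:=E[Z;\,Y+Z\le t]\ge kM_2(\rho,\beta),$$
*with equality only if $m=0$ and all $\lambda_j=1$.*

*Proof.* We move the parameters to $m=0$, $\lambda_j=1$ in three steps, adjusting $t$ to keep β fixed. We show that each nontrivial move strictly decreases $J$.

*Step 1: removing $m_1$.* This is a crossing argument of the kind used to compare location experiments (Lehmann, 1988). By Lemma 1 we may couple $Y$ with $Y_0\sim X_1^2/\rho$, independently of $Z$, so that $Y-Y_0$ is a strictly increasing function of $Y_0$. Let $A=\{Y+Z\le t\}$ and $A_0=\{Y_0+Z\le t_0\}$ both have probability β.

On $A\setminus A_0$ we have $Y-Y_0<t-t_0$ and $Z>t_0-Y_0$. On $A_0\setminus A$ we have $Y-Y_0>t-t_0$ and $Z\le t_0-Y_0$. So every value of $Y_0$ on the first set is smaller than every value on the second, and the reverse holds for $Z$. The two sets have the same probability, which is positive because $Y-Y_0$ is strictly increasing. Hence $E[Z;A]>E[Z;A_0]$.

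Now let $m_1=0$, $Q=Y+Z$ and $\bar y=E[Y\mid Q=t]$. Freeze $\bar z=t-\bar y$ at its current value. Then $J-\bar z\beta=E[(Z-\bar z)F_Y(t-Z)]$ has zero partial derivative in $t$. At fixed β, (5.4) therefore gives
$$\frac{dJ}{ds}=c\,E\,N(t-Z-V),\qquad N(y)=F_Y(y)+(y-\bar y)f_Y(y).\tag{5.5}$$

*Step 2: removing $m_j$, $j\ge2$.* Use (D1), and write $\lambda=\lambda_j$. For $x>0$,
$$EN(x-V)=\int_0^xf_V(x-y)\,d\{(y-x)F_Y(y)\}+(x-\bar y)f_{Y+V}(x).$$
By partial integration, the first term is $(2\lambda)^{-1}\int_0^x(x-y)f_V(x-y)F_Y(y)\,dy>0$. The ratio
$$\frac{f_{Y+V}(x)}{f_Y(x)}=\frac{x}{2\lambda}\int_0^1u^{-1/2}\exp\{x(1-u)(\rho-1/\lambda)/2\}\,du$$
increases in $x$. If $C$ is its value at $\bar y$, it follows that $EN(x-V)>C(x-\bar y)f_Y(x)$. At $x=t-Z$, the right side has expectation zero by the definition of $\bar y$. Thus $dJ/ds>0$.

*Step 3: equalizing the $\lambda_j$.* Here $m=0$ and $p\ge3$. Use (D2) with $\lambda_i>\lambda_j$. With $\tilde y=E[Y\mid Q+V=t]$, (5.5) reads
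$$c^{-1}\,dJ/ds=F_{Q+V}(t)+(\tilde y-\bar y)f_{Q+V}(t).$$
Given $Q=t$, the variable $U=Y/t$ has density proportional to $u^{-1/2}(1-u)^{(p-3)/2}\ell(u)$. Here $\ell(u)$ is the average over unit vectors $\theta\in\mathbb R^k$ of
$$\exp\Big\{-\frac t2\Big(\rho u+(1-u)\sum\theta_j^2/\lambda_j\Big)\Big\}.$$
The function ℓ is nonincreasing, so $\bar y\le t/p$. Next, $Q+V$ is a central quadratic form in $p+4$ normal variables, so polar coordinates show that $f_{Q+V}(x)/x^{(p+2)/2}$ decreases. Therefore
$$\frac{F_{Q+V}(t)}{f_{Q+V}(t)}\ge\frac{2t}{p+4}\ge\frac{2p}{p+4}\,\bar y .$$
This gives $dJ/ds>0$ for $p\ge4$.

For $p=3$ it remains to show $\tilde y>\bar y/7$. Conditioning on $Q+V=t$ instead of $Q=t$ multiplies the density of $U$, up to a constant, by
$$\frac{f_{Z+V}(z)}{f_Z(z)}=E[X_2^2X_3^2\mid Z=z]=\frac{z^2}{4\lambda_2\lambda_3}E[1-\cos^2 2\Theta\mid Z=z],\qquad z=t(1-u).$$
Here Θ is the polar angle of $(\sqrt{\lambda_2}X_2,\sqrt{\lambda_3}X_3)$. Given $Z=z$, the variable $|\cos2\Theta|$ has density proportional to $\cosh(Czx)$ with respect to a fixed measure, for a constant $C$. It thus increases stochastically with $z$, and the last expectation is nondecreasing in $u$. With expectations taken given $Q=t$, we obtain
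$$\frac{\tilde y}{t}\ge\frac{E\,U(1-U)^2}{E(1-U)^2}\ge E\,U(1-U)^2\ge\frac8{35}EU>\frac{\bar y}{7t}.$$
The third inequality is Chebyshev's association inequality for $(1-u)^2$ and $\ell(u)$ under the density $\frac32u^{1/2}$. Under this density, $(1-u)^2$ has mean $8/35$.

Finally, pick $\lambda_i>1>\lambda_j$ and move them toward each other until one equals 1. This preserves the hypotheses and decreases $J$. After finitely many such moves all $\lambda_j$ equal 1. ∎

For a nonnegative, continuously distributed $Q=Q(X)$, put
$$\Lambda_\beta(Q)=\int_0^\beta F_Q^{-1}(u)\,du=\max_t\{\beta t-E(t-Q)_+\}.$$
This is the minimum of $\int Q\,d\mu$ over measures $\mu\le\Phi$ of mass β, and it respects the stochastic order. From here on $Z=X_2^2+\dots+X_p^2$, unless stated otherwise.

**Lemma 3.** *One has $M_2(\rho,\beta)\le M(\beta)\le M_1(\rho,\beta)$, and $\rho M_2(\rho,\beta)^p$ increases strictly to infinity on $\rho\ge1$.*

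*For $0\le\eta\le\delta$, put $\beta=\beta_+-\eta$. Let $\rho(\eta)$ solve $\rho M_2(\rho,\beta)^p=M(\beta_+)^p$, and put $L(\eta)=\rho(\eta)\,t(\rho(\eta),\beta)$. Then $\rho(\eta)$ is increasing and is the unique maximizer in*
$$K(\eta)=\max_{\rho\ge1}\{pM(\beta_+)\rho^{k/p}-\Lambda_\beta(X_1^2+\rho Z)\}.$$
*Moreover:*

*(i) $K(\eta)=\rho M_2-M_1=\int_0^\eta L$, and $K(\eta)<\beta L(\eta)/a$;*

*(ii) $(\log L)'\ge h(\beta)/\beta$ whenever $h(\beta)\ge0$;*

*(iii) $(\log L)'\to\Gamma+2/d_1$ as $\varepsilon\downarrow0$, uniformly on $[0,\delta]$.*

*Proof.* Let $Y=X_1^2/\rho$, $Q=Y+Z$, $f=f_Q(t)$ and $J=kM_2$. Given $Q=t$, the law of $U=Y/t$ is the Beta$(1/2,k/2)$ law tilted by the nonincreasing factor $e^{-t(\rho-1)u/2}$. Its mean $\bar u$ is therefore at most $1/p$ and is nonincreasing in $t$. The same comparison for the size-biased law gives $EU^2\le3\bar u/(p+2)$. Hence
$$\frac{2(1-\bar u)}{p(p+2)}-\operatorname{Var}U\ge\Big(\frac1p-\bar u\Big)\Big(\frac2{p+2}-\bar u\Big)\ge0 .$$

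By polar coordinates, $f_Q(x)E[Z\mid Q=x]/x^{p/2}$ and $f_Q(x)/x^{p/2-1}$ are strictly decreasing. Also $E[Z\mid Q=x]\le x(1-\bar u)$ for $x\le t$. Integrating over $[0,t]$ gives
$$\frac{2ft^2(1-\bar u)}{p+2}<J\le\frac{p\beta t(1-\bar u)}{p+2}.\tag{5.6}$$
It follows that $\theta:=pft^2\operatorname{Var}(U)/J$ lies in $(0,1)$.

Differentiate $P(Y+cZ\le t)$ at $c=1$, once through the boundary and once through the density of $cZ$. This yields
$$2ft(1-\bar u)=k(\beta-M_2).\tag{5.7}$$
Moving the boundary of the spheroid gives
$$d\beta=f\,dt+ft\bar u\,d\log\rho,\qquad dJ=t(1-\bar u)\,d\beta-ft^2\operatorname{Var}(U)\,d\log\rho .\tag{5.8}$$
At fixed β, then, $M_2$ decreases in ρ, so $M_2\le M(\beta)$. Since $M_1+kM_2\ge pM(\beta)$, also $M_1\ge M(\beta)$. Furthermore $\partial\log(\rho J^p)/\partial\log\rho=1-\theta>0$, and $J\ge\Lambda_\beta(Z)>0$. This proves the first assertions.

The function $\Lambda_\beta(X_1^2+\rho Z)=M_1+k\rho M_2$ has partial derivatives $kM_2$ in ρ and $\rho t$ in β. The expression defining $K$ thus has ρ-derivative $k\{M(\beta_+)\rho^{-1/p}-M_2\}$, and is maximal only at $\rho(\eta)$. We obtain $K=\rho M_2-M_1$, $K'=L$ and $K(0)=0$. The upper bound in (5.6) completes (i).

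Along the curve $\rho(\eta)$, (5.8) gives
$$(\log\rho)'=\frac{pt(1-\bar u)}{(1-\theta)J}>0,\qquad(\log L)'=(1-\bar u)(\log\rho)'-\frac1{ft}.\tag{5.9}$$
By (5.6) and (5.7),
$$(\log L)'\ge(1-\bar u)\Big\{\frac{p+2}\beta-\frac2{k(\beta-M(\beta))}\Big\}=\frac{p(1-\bar u)}{k}\,\frac{h(\beta)}\beta ,$$
which proves (ii). As $\varepsilon\downarrow0$, $(\rho(\eta),\beta)\to(1,\gamma)$ uniformly. At that point $t=q$, $f=\sigma$, $\bar u=1/p$ and $(1-\theta)J=kd_2$. So (5.9) gives (iii). ∎

*Proof of Theorem 2.* By Lemma 3, $\rho_\varepsilon=\rho(\delta)>1$ and $\delta r_\varepsilon^2=K(\delta)>0$.

Let ν be a solution. As in maxbias calculations for regression (Martin, Yohai, and Zamar, 1989), we first compare it with a fit that ignores the contamination. The restriction of Φ to the central ball of mass $\beta_+$ is a competitor, so $\det W\le M(\beta_+)^p$.

Rotate so that $W$ is diagonal with largest entry $W_{11}$. Put
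$$s=\Big(\prod_{j\ge2}W_{jj}\Big)^{1/k},\qquad\rho=W_{11}/s,\qquad\lambda_j=s/W_{jj},$$
and define $Y$ and $Z$ as in Lemma 2. Then $\mathcal E$ is a sublevel set of $Y+Z$, and $\Phi(\mathcal E)\ge\beta_-$. Hence
$$ks=\int Z\,d\nu\ge\int_{\mathcal E}Z\,d\Phi\ge kM_2(\rho,\beta_-).\tag{5.10}$$
Consequently $\rho M_2(\rho,\beta_-)^p\le\rho s^p=\det W\le M(\beta_+)^p$, so $\rho\le\rho_\varepsilon$. Since $W_{11}=\rho^{k/p}(\det W)^{1/p}$, this proves (3.2).

Equality forces $\rho=\rho_\varepsilon$ and equality throughout (5.10). Then $\Phi(\mathcal E)=\beta_-$, so $\kappa=H$, and $\int Z\,dH=0$. By Lemma 2, $m=0$ and $\mathcal E=S(\rho_\varepsilon,\beta_-)$. Thus $H$ lives on the first axis. The first two moments of ν show that $H$ has mean zero and second moment $r_\varepsilon^2$. ∎

*Proof of Theorem 3.* Consider
$$\nu^*=\Phi|_{S(\rho_\varepsilon,\beta_-)}+\delta H_{r_\varepsilon}.$$
This measure has $W=M_2(\rho_\varepsilon,\beta_-)\operatorname{diag}(\rho_\varepsilon,1,\dots,1)$. It has $\det W=M(\beta_+)^p$ and gives the eigenvalue $\bar B(\varepsilon)$. We must show that it is a global minimizer.

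*Step 1: a lower bound for the determinant.* Let ν be a solution for $H=H_r$. Let $\eta_1,\eta_2\le\delta/2$ be its masses at $re_1$ and $-re_1$. Put $\eta=\eta_1+\eta_2$, $\beta=\beta_+-\eta$ and $s=\min(\eta,\delta-\eta)$, so that $|\eta_1-\eta_2|\le s$.

With $A=(\det W)^{1/p}W^{-1}$ and $Q(x)=(x-m)^tA(x-m)$, we have $\int Q\,d\nu=p(\det W)^{1/p}$. Write $x=(x_1,y)$ and complete the square:
$$Q(x)=v(x_1-m_1)^2+(y-l(x_1))^tA_{22}(y-l(x_1)).$$
Here $l$ is affine, $v=(\det W)^{1/p}/W_{11}$, and $v\det A_{22}=1$. Among sets of given volume, the central ball has the largest normal mass. Conditioning on $X_1$ therefore shows that $Q(X)$ is stochastically at least
$$v(X_1-m_1)^2+v^{-1/k}Z.$$

If $v>1$, this variable is in turn stochastically at least $(X_1-m_1)^2+Z$. To see this, compare the sets $A_1=\{vx_1^2+v^{-1/k}\|y\|^2\le z\}$ and $A_2=\{\|x\|^2\le z\}$, which have equal volume. After a shift by $m_1e_1$, their normal masses are proportional to the integrals of $\cosh(m_1x_1)e^{-\|x\|^2/2}$ over them. Every point of $A_1\setminus A_2$ has larger $\|x\|$ and smaller $|x_1|$ than every point of $A_2\setminus A_1$. So the integral over $A_1$ is the smaller one.

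Define $\rho\ge1$ by $\rho^{-k/p}=\min(v,1)$. Using $Q\ge v(x_1-m_1)^2$ at the two atoms, we get
$$p(\det W)^{1/p}\rho^{k/p}\ge\Lambda_\beta((X_1-m_1)^2+\rho Z)+\eta r^2-2r|m_1|s+\eta m_1^2 .\tag{5.11}$$

Let $t_u$ be the $u$-quantile of $(X_1-m_1)^2+\rho Z$. By (D1), the derivative of the first term with respect to $m_1^2$ is
$$P\{(X_1-m_1)^2+\rho Z+\chi_2^2\le t_\beta\}=\int_0^\beta\{1-e^{-(t_\beta-t_u)/2}\}\,du .\tag{5.12}$$
At $m_1=0$ this equals $M_1(\rho,\beta)\ge M(\beta)$.

We now use a theorem of Lewis and Thompson (1981): if all quantile differences of one distribution are at least those of another, the same holds after both are convolved with a log-concave density. For $p\ge3$, the density of $\rho Z$ is log-concave. By Lemma 1, (5.12) is then smallest at $m_1=0$. Thus the first term in (5.11) is at least $\Lambda_\beta(X_1^2+\rho Z)+M(\beta)m_1^2$. Minimizing over $m_1$ gives
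$$p(\det W)^{1/p}\rho^{k/p}\ge\Lambda_\beta(X_1^2+\rho Z)+\frac{\eta r^2}{1+D(\eta)},\qquad D(\eta)=\frac{s^2}{\eta^2-s^2+\eta M(\beta)},\tag{5.13}$$
with $D(0)=0$.

In case (c), which includes $p=2$, we use a local version. Fix $0<\mu<d_1$ with $2/\mu<\Gamma+2/d_1$. By Proposition 1(ii), $(m_1,\rho,\beta)\to(0,1,\gamma)$ as $\varepsilon\downarrow0$, uniformly in $r$. The derivative (5.12) is continuous and equals $d_1$ at this limit. Hence, for small ε, (5.13) holds with μ in place of $M(\beta)$. In case (c) we define $D$ with this replacement.

*Step 2: a sufficient condition.* Put $R(\eta)=K(\eta)/\eta$, so that $R(\delta)=r_\varepsilon^2$. Suppose that
$$R(\delta)>(1+D(\eta))R(\eta)\qquad\text{for }0<\eta<\delta.\tag{5.14}$$
By Lemma 3, the function
$$\Omega(\eta,\rho)=\Lambda_\beta(X_1^2+\rho Z)-pM(\beta_+)\rho^{k/p}+\frac{\eta r_\varepsilon^2}{1+D(\eta)}$$
is then nonnegative, and vanishes only at $(0,1)$ and $(\delta,\rho_\varepsilon)$. For $r\le r_\varepsilon$, (5.13) gives
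$$p\{(\det W)^{1/p}-M(\beta_+)\}\rho^{k/p}\ge\Omega(\eta,\rho)-\eta(r_\varepsilon^2-r^2).\tag{5.15}$$
Taking $r=r_\varepsilon$ shows that $\nu^*$ is a solution.

For $r<r_\varepsilon$, moving the atoms of $\nu^*$ to $\pm re_1$ gives a competitor. It shows that the left side of (5.15) is at most $-c(r_\varepsilon^2-r^2)$, with $c>0$ independent of $r$. Hence $\eta\ge c$. As $r\uparrow r_\varepsilon$, it also follows that $\Omega(\eta,\rho)\to0$ and $\det W\to M(\beta_+)^p$. The function Ω is continuous and tends to infinity with ρ, uniformly in η. So $\rho\to\rho_\varepsilon>1$, and $W_{11}\to\rho_\varepsilon^{k/p}M(\beta_+)$. Together with (3.2), this proves the limit statement.

It remains to verify (5.14). Note that $(\log R)'=L/K-1/\eta$. If $(\log L)'\ge\lambda>0$ on $[0,\delta]$, then $K\le L(1-e^{-\lambda\eta})/\lambda$. Since $x/(1-e^{-x})\ge1+x/2$, we then have
$$(\log R)'\ge\lambda/2 .\tag{5.16}$$

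*Step 3: cases (b) and (c).* The function $M$ is convex, since $M'=q(\beta)/p$, so $h$ is decreasing. In case (b), Lemma 3(ii) therefore allows $\lambda=2/M(\beta_-)$. In case (c), Lemma 3(iii) allows $\lambda=2/\mu$. In both cases $D(\eta)\le\lambda s/2\le\lambda(\delta-\eta)/2$, and (5.16) gives (5.14).

We turn to the examples in the statement. In the convex order, $\chi_p^2/p$ decreases with $p$ and $\chi_p^2-p$ increases with $p$. Since $pM(\beta)=\int_0^\beta q(u)\,du$, both $M(\beta)$ and $p(\beta-M(\beta))$ are nondecreasing in $p$. Because $a\to\infty$, the assertion in (b) about large $p$ follows. We also need the following values of chi-squared probabilities.

| | $M(1/2)$ | $M(3/4)$ |
|---|---|---|
| $p=5$ | 0.2615 | 0.5311 |
| $p=10$ | 0.3265 | 0.5973 |

They imply
$$a\ge5.6,\qquad M(1/2)>1/4,\qquad h(3/4)>4.2\qquad\text{for all }p\ge5.\tag{5.17}$$

Let $\alpha=1/4$, $p\ge10$ and $\varepsilon\le0.2$. Then $3/4\le\beta_+\le15/16$ and $\beta_->1/2$. The function $\beta-M(\beta)$ is concave and vanishes at 1, so $p(\beta_+-M(\beta_+))\ge1.52/4$. Hence
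$$h(\beta_+)/\beta_+\ge11.52-5.27>2/0.326\ge2/M(\beta_-).$$

For $p\ge5$ and $\gamma\in\{1/2,3/4\}$, Lemma 3 and (5.17) give $\Gamma+2/d_1\ge4.2/\gamma$, while $d_1=M(\gamma)>\gamma/2$. So $\Gamma>0$. For the remaining dimensions, the definition of Γ gives:

| Γ | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|
| $\alpha=0.25$ | 0.65 | 5.1 | 8.2 |
| $\alpha=0.5$ | 4.9 | 12.9 | 17.6 |

*Step 4: case (a).* Put $\zeta=\delta/2<1/2$, so that $\beta_\pm=1/2\pm\zeta$. We claim that
$$D(\eta)\le4\eta\quad(\eta\le\zeta),\qquad D(\eta)\le4s^2/\zeta\quad(\eta\ge\zeta).\tag{5.18}$$
In the first range, $D=\eta/M(\beta)$ with $\beta\ge1/2$. In the second, write $\eta=\zeta+x$. The denominator of $D$ is at least $\zeta\{4x+M(1/2-x)\}$. This is at least $\zeta/4$, because $M'\le2$ on $(0,1/2]$ by Markov's inequality. So (5.18) holds.

Suppose first that $\zeta\le1/4$. The function $y\mapsto\log(1+4\zeta y^2)$ is convex on $[0,1]$. Therefore (5.18) gives, in both ranges,
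$$\log(1+D(\eta))\le\frac{\delta-\eta}{\zeta}\log(1+4\zeta).$$
With $z=2\zeta/(1+2\zeta)\le1/3$, convexity also gives
$$\log(1+4\zeta)=\log\frac{1+z}{1-z}\le3z\log2<2.1z .$$
Thus $\log(1+D(\eta))<4.2(\delta-\eta)/(1+2\zeta)$. On the other hand $\beta_+\le3/4$, so Lemma 3(ii), (5.16) and (5.17) give $(\log R)'\ge4.2/(1+2\zeta)$. This proves (5.14).

Suppose now that $\zeta>1/4$, so that $\beta_-<1/4$. By Lemma 3(i),
$$(\log R)'>a/\beta-1/\eta .\tag{5.19}$$
On $[\zeta,\delta)$ the right side exceeds 4. So $R(\delta)/R(\eta)>1+4s\ge1+D(\eta)$ there. Integrating (5.19) over this interval also gives
$$R(\delta)/R(\zeta)\ge\tfrac12(2\beta_-)^{-a}>4/\beta_- .\tag{5.20}$$

On $[\zeta/2,\zeta]$ the right side of (5.19) is positive, because $(a-1)\zeta>1$. Hence $(1+D(\eta))R(\eta)\le3R(\zeta)<R(\delta)$.

Finally, let $\eta\le\zeta/2$, so that $1+D(\eta)\le2$. Since $t(\rho,\beta)\le q(\beta)$, we have $R(\eta)\le\rho(\zeta/2)\,q(\beta_+)$. On $[\zeta/2,\zeta]$, the level $t$ is at least the median of $\chi^2_{p-1}$, which exceeds $p-2$ (Chen and Rubin, 1986). So $R(\zeta)\ge\rho(\zeta/2)(p-2)/2$. As $1-\beta_+=\beta_-$, Chebyshev's inequality gives $q(\beta_+)\le p+\sqrt{2p/\beta_-}$. For $p\ge5$, therefore,
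$$\beta_-\,q(\beta_+)\le p/4+\sqrt{p/2}\le p-2 .$$
It follows that $(1+D(\eta))R(\eta)\le4R(\zeta)/\beta_-$, which is less than $R(\delta)$ by (5.20). This proves (5.14) in all cases. ∎

## REFERENCES

1. J. G. Adrover, Minimax bias-robust estimation of the dispersion matrix of a multivariate distribution, *Ann. Statist.* **26** (1998), 2301–2320.
2. J. G. Adrover and M. Ruiz, Bias robustness of depth estimators in multivariate settings, arXiv:2505.07383, 2025.
3. J. G. Adrover and V. J. Yohai, Projection estimates of multivariate location, *Ann. Statist.* **30** (2002), 1760–1781.
4. R. W. Butler, P. L. Davies, and M. Jhun, Asymptotics for the minimum covariance determinant estimator, *Ann. Statist.* **21** (1993), 1385–1400.
5. E. A. Cator and H. P. Lopuhaä, Asymptotic expansion of the minimum covariance determinant estimators, *J. Multivariate Anal.* **101** (2010), 2372–2388.
6. E. A. Cator and H. P. Lopuhaä, Central limit theorem and influence function for the MCD estimators at general multivariate distributions, *Bernoulli* **18** (2012), 520–551.
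7. J. Chen and H. Rubin, Bounds for the difference between median and mean of gamma and Poisson distributions, *Statist. Probab. Lett.* **4** (1986), 281–283.
8. C. Croux and G. Haesbroeck, Influence function and efficiency of the minimum covariance determinant scatter matrix estimator, *J. Multivariate Anal.* **71** (1999), 161–190.
9. C. Croux and G. Haesbroeck, Maxbias curves of robust scale estimators based on subranges, *Metrika* **53** (2001), 101–122.
10. C. Croux and G. Haesbroeck, Maxbias curves of robust location estimators based on subranges, *J. Nonparametr. Statist.* **14** (2002), 295–306.
11. E. L. Lehmann, Comparing location experiments, *Ann. Statist.* **16** (1988), 521–533.
12. T. Lewis and J. W. Thompson, Dispersive distributions, and the connection between dispersivity and strong unimodality, *J. Appl. Probab.* **18** (1981), 76–90.
13. C. Li and B. Jin, Initial subset-size selection for minimum covariance determinant estimation, arXiv:2611.12266, 2026.
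14. R. D. Martin, V. J. Yohai, and R. H. Zamar, Min-max bias robust regression, *Ann. Statist.* **17** (1989), 1608–1630.
15. P. J. Rousseeuw, Multivariate estimation with high breakdown point, *in* "Mathematical Statistics and Applications" (W. Grossmann, G. Pflug, I. Vincze, and W. Wertz, Eds.), Vol. B, pp. 283–297, Reidel, Dordrecht, 1985.
16. V. J. Yohai and R. A. Maronna, The maximum bias of robust covariances, *Comm. Statist. Theory Methods* **19** (1990), 3925–3933.
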